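# MULTICAST DECENTRALIZED OPTIMIZATION ON INFINITE NETWORKS: RECURRENCE, STEP SIZES, AND STRONG CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Iiduka's multicast proximal algorithm in a Hilbert space when the number of users may be infinite. The network is connected and locally finite, with doubly stochastic weights and positive self-weights. The utilities are continuous, concave, and summable, and the closed convex feasible sets intersect and lie in one bounded set. The step sizes $\alpha_n$ decrease to zero and have an infinite sum. Let $T$ be the return time of the random walk defined by the weights. We prove that the averaged output converges weakly to the solution of every uniquely solvable problem if and only if $\sum_{k\le n}\alpha_k/\mathbb E\min\{T,n\}\to\infty$. Suitable step sizes therefore exist exactly on recurrent networks.

On an infinite recurrent network, suppose also that all but finitely many users only relay and start from a common point, that Lagrange multipliers exist, and that $\mathbb P(T>n)=o(\alpha_n)$ and $\alpha_n^2=O(\mathbb P(T>n))$. Then the iterates themselves converge in norm to the solution nearest to that point. Finally, with symmetric weights and self-weights at least $1/2$, a variant that ignores small disagreements recovers weak convergence of the output for uniquely solvable problems without recurrence, even if users keep joining.

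*2020 Mathematics Subject Classification.* 90C25, 90C35, 47J26, 60J10.

*Key words and phrases.* Decentralized optimization, network resource allocation, infinite network, recurrence, strong convergence.

## 1. Introduction

In a *network resource allocation problem*, each user has a private concave utility function and a private convex feasible set. The users seek an allocation that is feasible for all of them and maximizes the total utility. Iiduka [10] proposed a *multicast algorithm* for this problem, in which each user averages its neighbors' points and then takes a proximal step. For finitely many users with strictly concave utilities, he proved that weighted means of the iterates converge weakly to the solution, provided that the generated sequence satisfies a boundedness condition [10, Condition (2.4)].

The algorithm was intended for large networks whose size can change. Reference [10] names scalability and independence of the topology among its merits, and it puts users who enter and leave first among its open subjects. Size is a real obstacle in resource allocation. In the examples of [10], a user's utility depends only on its own share. Each coordinate is thus improved by a few users, and their work is diluted by the averaging of everyone else. To see whether the algorithm overcomes this dilution without waiting for the whole network to move, we let the network be infinite.

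The closest earlier work falls into three groups. (I) Consensus-based projection, subgradient, and proximal methods are known to converge on finite networks [13, 14], also with step sizes that are not square summable [10, 18]. Complexity bounds are usually stated through global quantities such as the spectral gap [5, 16]. (II) For networks with arrivals and departures, there are stability and regret bounds [7, 8]. (III) Averaging without utilities or constraints has been studied on large and infinite graphs [1, 4]. In that linear setting, it is classical that one stubborn user imposes its value on all others exactly when the associated random walk is recurrent.

As far as we know, these works leave two questions open.

(a) On which infinite networks, and with which step sizes, does the multicast algorithm solve the constrained problem? Which solution does it choose?

(b) Can one algorithm of the same simplicity work on all undirected networks?

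Our answers, under the assumptions of Section 2, are as follows.

(A) Let $T$ be the return time of the random walk and let $K_n:=\mathbb E\min\{T,n\}$. The algorithm solves all problems if and only if $\sum_{k\le n}\alpha_k/K_n\to\infty$ (Theorem 2.7). On a finite network, this is the usual condition $\sum_k\alpha_k=\infty$. In general, it can be met exactly when the network is recurrent: on the line and the planar grid, for example, but not on the three-dimensional grid.

(B) An infinite recurrent network regularizes the algorithm. Suppose that all but finitely many users only relay and start from a point $a$, and that multipliers exist. For a nonempty range of step sizes, each user's iterates converge *strongly*, without averaging, to the solution nearest to $a$ (Theorem 2.10). Uniqueness of the solution is not needed. On finite networks, strong convergence can fail. For power step sizes on the line and logarithmic step sizes on the planar grid, we find the exact range of exponents (Corollary 6.1).

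(C) If users ignore neighbors who almost agree with them, recurrence is no longer needed. With locally chosen symmetric weights, one choice of parameters works on every connected, locally finite, undirected network. Users may join at any time and be absent for finitely many rounds (Theorem 2.12).

The proofs rest on three ideas. The first is to weight the users by hitting probabilities, because the sum of squared errors used in [10] is now infinite. The total weight is a discrete form of the heat content studied by Spitzer [17]. The second is that the relays, seen from the other users, act like the anchor in Halpern's iteration [6, 19]. We combine that method with a renewal argument and a first-order correction of the solution. The third is to give each user an error tolerance that grows with its distance from a fixed finite set. The idea that coarsened averaging limits the influence of distant agents appears, for opinion dynamics, in [1].

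Section 2 states the model, the algorithms, and the results. Sections 3–5 contain the proofs. Section 6 treats lattices and derives bounds for finite networks that do not depend on the number of users. Section 7 lists remaining questions, and the Appendix collects the standard facts that we use.

## 2. Outline of results

### 2.1. The basic model

Let $I$ be a finite or countably infinite set of at least two users. Let $B$ be a closed convex subset of a real Hilbert space $H$, of diameter at most $D\in(0,\infty)$.

**Assumption 2.1.**

(A1) Each utility function $\mathcal U^{(i)}\colon B\to\mathbb R$ is concave and continuous. With $M_i:=\sup_B|\mathcal U^{(i)}|$, we have $\sum_{i\notin F_0}M_i<\infty$ for some nonempty finite $F_0\subset I$.

(A2) Each feasible set $C^{(i)}\subset B$ is closed and convex, and $C:=\bigcap_{i\in I}C^{(i)}\ne\emptyset$.

**Problem 2.2.** Maximize $\sum_{i\in I}\mathcal U^{(i)}(x)$ subject to $x\in C$.

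The series converges uniformly on $B$, so the solution set $S$ is nonempty, closed, and convex. We put $f^{(i)}:=-\mathcal U^{(i)}$ on $C^{(i)}$ and $f^{(i)}:=+\infty$ elsewhere. User $i$ is called a *relay* if $\mathcal U^{(i)}=0$ and $C^{(i)}=B$.

### 2.2. Weighted parameters and the effective number of users

**Assumption 2.3.**

(A3) The matrix $\Omega=[\omega_{ij}]_{i,j\in I}$ is nonnegative and irreducible, and $\omega_{ii}>0$ for all $i$. Each row and each column has sum $1$ and finitely many nonzero entries.

Symmetry is not assumed. Let $(X_n)$ be the Markov chain with transition matrix $\Omega$, and let $\mathbb P_i$ be its law when $X_0=i$. Fix a user $o$ and define

$$T:=\inf\{n\ge1:X_n=o\},\qquad e_n:=\mathbb P_o(T>n),\qquad K_n:=\sum_{m=0}^{n-1}e_m=\mathbb E_o\min\{T,n\}.$$

The network is *recurrent* if $e_n\to0$, and *transient* otherwise. By Lemma 3.1, $K_n$ increases to $|I|$, and changing $o$ changes $K_n$ by at most a constant factor. We regard $K_n$ as the effective number of users during $n$ rounds.

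### 2.3. Multicast decentralized optimization algorithms

We keep the step-size conditions of [10].

**Assumption 2.4.**

(A4) The sequence $(\alpha_n)_{n\ge1}\subset(0,1]$ is nonincreasing, $\alpha_n\to0$, and $A_n:=\sum_{k=1}^n\alpha_k\to\infty$.

**Algorithm 2.5** (Multicast algorithm [10])**.**

*Step 0.* User $i$ chooses $x_0^{(i)}\in B$. Set $n:=0$.

*Step 1.* User $i$ receives its neighbors' points and forms $y_n^{(i)}:=\sum_j\omega_{ij}x_n^{(j)}$.

*Step 2.* User $i$ computes

$$\big\{x_{n+1}^{(i)}\big\}=\operatorname*{Argmax}_{x\in C^{(i)}}\Big[\mathcal U^{(i)}(x)-\frac{\|x-y_n^{(i)}\|^2}{2\alpha_{n+1}}\Big],\qquad z_{n+1}^{(i)}:=\frac1{A_{n+1}}\sum_{k=1}^{n+1}\alpha_kx_k^{(i)}.$$

Increase $n$ by one and return to Step 1.

The second algorithm uses thresholds $\theta_n>0$ and link lengths $\ell_{ij}:=\log(1/\omega_{ij})$, defined when $i\neq j$ and $\omega_{ij}>0$. Let $I_n\subset I$ be the set of users present in round $n$.

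**Algorithm 2.6** (Multicast algorithm with thresholds)**.** A user $i\notin I_{n+1}$ keeps $x_{n+1}^{(i)}:=x_n^{(i)}$. A user $i\in I_{n+1}$ forms

$$y_n^{(i)}:=x_n^{(i)}+\sum_j\omega_{ij}\big(x_n^{(j)}-x_n^{(i)}\big),$$

where the sum runs only over the neighbors $j\in I_{n+1}\setminus\{i\}$ with $\|x_n^{(j)}-x_n^{(i)}\|^2>\theta_{n+1}\ell_{ij}$. It then computes $x_{n+1}^{(i)}$ as in Step 2. The initial points and the means $z_n^{(i)}$ are as in Algorithm 2.5.

### 2.4. Convergence analysis

We say that a run *solves* Problem 2.2 if $\|z_n^{(i)}-z_n^{(j)}\|\to0$ for all $i,j$ and every weak cluster point of each $(z_n^{(i)})_n$ lies in $S$. If $S=\{x^*\}$, each $(z_n^{(i)})_n$ then converges weakly to $x^*$.

**Theorem 2.7.** *Assume* (A3) *and* (A4), *and consider the condition*

$$\lim_{n\to\infty}\frac{A_n}{K_n}=\infty.\tag{2.1}$$

(i) *If* (2.1) *holds, Algorithm 2.5 solves every problem satisfying* (A1) *and* (A2), *from all initial points.*

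(ii) *If* (2.1) *fails, there are such a problem in $H=\mathbb R$ and a common initial point for which the solution is unique and $(z_n^{(o)})$ does not converge to it. All users except $o$ are relays in this problem.*

On a finite network, (2.1) follows from (A4). Thus, under (A3), the convergence theorem of [10] holds without its Condition (2.4).

**Corollary 2.8.** *Assume* (A3). *If the network is recurrent, $\alpha_n:=\sqrt{K_n/n}$ satisfies* (A4) *and* (2.1). *If it is transient, there are a problem with zero utilities and initial points for which Algorithm 2.5 fails with every choice of step sizes.*

The next result needs two more assumptions. We write $P_S$ for the metric projection onto $S$.

**Assumption 2.9.**

(A5) There is $a\in B$ such that all but finitely many users are relays with $x_0^{(i)}=a$.

(A6) At $x^*:=P_S(a)$, there are $g_i\in\partial f^{(i)}(x^*)$, only finitely many of them nonzero, with $\sum_ig_i=0$.

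Given (A5), condition (A6) holds if all utilities vanish. By the subdifferential sum rule, it also holds if $C$ has an interior point.

**Theorem 2.10.** *Assume* (A3) *and* (A4), *and let the network be infinite and recurrent.*

(i) *Suppose that*

$$e_n=o(\alpha_n)\quad\text{and}\quad\alpha_n^2=O(e_n).\tag{2.2}$$

*Then, under* (A1), (A2), (A5), *and* (A6), *Algorithm 2.5 satisfies*

$$\lim_{n\to\infty}\big\|x_n^{(i)}-P_S(a)\big\|=0\quad\text{for every }i\in I.\tag{2.3}$$

(ii) *Conversely, suppose that* (2.3) *holds whenever* (A1), (A2), (A5), *and* (A6) *do. Then* (2.1) *holds, and $\sum_{k\le n}\alpha_k^{2+\nu}=o(K_n)$ for every $\nu>0$.*

On every infinite recurrent network, $\sum_ne_n=\infty$, so $\alpha_n:=\sqrt{e_n}$ satisfies (A4) and (2.2). When the utilities vanish, the iterates do not depend on the step sizes. This gives the following result on the projected consensus method of [14].

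**Corollary 2.11.** *Assume* (A2), (A3), *and* (A5), *and let all utilities vanish. On an infinite recurrent network, $x_{n+1}^{(i)}=P_{C^{(i)}}(\sum_j\omega_{ij}x_n^{(j)})$ converges strongly to $P_C(a)$ for every $i$.*

This is false for finite networks. With two users and equal weights, the method reduces to averaged projections. These need not converge in norm, as Bauschke, Matoušková, and Reich [3] deduced from Hundal's example [9].

**Theorem 2.12.** *Assume* (A1)–(A4), *and let $\Omega$ be symmetric with $\omega_{ii}\ge1/2$ for all $i$. Suppose that each user belongs to $I_n$ for all sufficiently large $n$. If $(\theta_n)$ is nonincreasing and*

$$\theta_n\to0,\qquad\theta_n\log A_n\to\infty,\tag{2.4}$$

*then Algorithm 2.6 solves Problem 2.2 from all initial points.*

For example, $\alpha_n:=n^{-1/2}$ and $\theta_n:=(\log(n+2))^{-1/2}$ work on all these networks. The arrival times need not be bounded, so every $I_n$ may be finite.

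Admissible weights can be set locally on any connected, locally finite, undirected graph, as its links are created. If $\{i,j\}$ is the $k$th link of $i$ and the $l$th link of $j$, give it the weight $1/(2m(m+1))$, where $m:=\max\{k,l\}$. The links of each user then have total weight at most $1/2$, and the remainder is its self-weight.

## 3. Lemmas and proof of Theorem 2.7

The *reversed chain* is the Markov chain with transition matrix $\Omega^{\mathsf T}$. For a nonempty finite $F\subset I$, let $h_m^F(j)$ be the probability that the reversed chain started at $j$ is in $F$ at one of the times $0,\dots,m-1$. Then $h_0^F=0$, each $h_m^F$ has finite support, and $h_m^F=1$ on $F$ for $m\ge1$. Conditioning on the first step gives

$$\sum_ih_m^F(i)\,\omega_{ij}\le h_{m+1}^F(j),\quad\text{with equality if }j\notin F.\tag{3.1}$$

Put $K_n(F):=\sum_jh_n^F(j)$, $u_n:=\mathbb P_o(X_n=o)$, and $G_n:=\sum_{m<n}u_m$.

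**Lemma 3.1.** *Under* (A3), *the following hold.*

(i) $K_n(\{o\})=K_n$, *and $K_n(F)\le c_FK_n$ with $c_F$ independent of $n$.*

(ii) $K_n\to|I|$ *and* $K_n/n\to\mathbb P_o(T=\infty)$.

(iii) $\sum_{m=0}^nu_me_{n-m}=1$ *and* $K_nG_n\le2n$.

*Proof.* (i) By (3.1) and the unit row sums,

$$K_{m+1}(\{o\})-K_m(\{o\})=1-\sum_i\omega_{io}h_m^{\{o\}}(i).$$

This is the probability that the reversed chain does not return to $o$ within $m$ steps. Reversing each loop at $o$ shows that it equals $e_m$.

Choose $r$ and $c>0$ such that, from each point of $F$, the reversed chain visits $o$ within $r$ steps with probability at least $c$. Then $c\,h_n^F\le h_{n+r}^{\{o\}}$. Since $K_n\ge1$ for $n\ge1$, we get $cK_n(F)\le K_n+r\le(1+r)K_n$.

(ii) The second limit holds because $e_n\to\mathbb P_o(T=\infty)$. In the transient case, $I$ is infinite, so the first limit follows from the second. In the recurrent case, the reversed chain is also recurrent, and $h_n^{\{o\}}(j)\uparrow1$ for all $j$.

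(iii) The identity is the decomposition according to the last visit to $o$ up to time $n$. Summing it over the times $0,\dots,2n-2$ gives the inequality. □

The next lemma serves both algorithms. Its cluster point argument follows [10].

**Lemma 3.2.** *Assume* (A1)–(A4). *Let $x_k^{(i)}\in B$, and suppose that, for each $i$, $x_k^{(i)}\in C^{(i)}$ for all large $k$. Suppose further that*

(a) $\sum_{k\le n}\alpha_k\|x_k^{(i)}-x_k^{(j)}\|^2=o(A_n)$ *whenever* $\omega_{ij}>0$;

(b) *for every $x\in C$ and every finite $F\supset F_0$,*

$$\limsup_{n\to\infty}\frac1{A_n}\sum_{k=1}^n\alpha_k\sum_{i\in F}\Big(\mathcal U^{(i)}(x)-\mathcal U^{(i)}\big(x_k^{(i)}\big)\Big)\le2\sum_{i\notin F}M_i.$$

*Then the run solves Problem 2.2.*

*Proof.* By (a), the convexity of $\|\cdot\|^2$, and irreducibility, $\|z_n^{(i)}-z_n^{(j)}\|\to0$ for all $i,j$. Hence, if one user's means converge weakly to $z$ along a subsequence, all users' means do. The distance from $z_n^{(i)}$ to $C^{(i)}$ tends to zero, so $z\in C$. Jensen's inequality, weak upper semicontinuity, and (b) give

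$$\sum_{i\in F}\big(\mathcal U^{(i)}(x)-\mathcal U^{(i)}(z)\big)\le2\sum_{i\notin F}M_i\qquad(x\in C).$$

Letting $F$ increase to $I$ shows that $z\in S$. □

**Lemma 3.3.** *Assume* (A1)–(A3), *run Algorithm 2.5 with any positive step sizes, and put $\delta_k^{(i)}:=\sum_j\omega_{ij}\|x_k^{(j)}-y_k^{(i)}\|^2$. For all $x\in C$, nonempty finite $F$, and $n\ge1$,*

$$\sum_{k=0}^{n-1}\sum_ih_{n-k}^F(i)\Big[2\alpha_{k+1}\Big(\mathcal U^{(i)}(x)-\mathcal U^{(i)}\big(x_{k+1}^{(i)}\big)\Big)+\delta_k^{(i)}\Big]\le D^2K_n(F).$$

*Proof.* The proximal inequality (8.1) and the variance identity (8.2) give

$$\big\|x_{k+1}^{(i)}-x\big\|^2\le\big\|y_k^{(i)}-x\big\|^2-2\alpha_{k+1}\Big(\mathcal U^{(i)}(x)-\mathcal U^{(i)}\big(x_{k+1}^{(i)}\big)\Big),\tag{3.2}$$

$$\big\|y_k^{(i)}-x\big\|^2=\sum_j\omega_{ij}\big\|x_k^{(j)}-x\big\|^2-\delta_k^{(i)}.\tag{3.3}$$

Let $V_k:=\sum_{i,j}h_{n-k}^F(i)\,\omega_{ij}\|x_k^{(j)}-x\|^2$. Then $V_0\le D^2K_n(F)$ and $V_n=0$. By (3.1),

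$$V_{k+1}\le\sum_ih_{n-k}^F(i)\big\|x_{k+1}^{(i)}-x\big\|^2.$$

By (3.2) and (3.3), the $k$th term of the asserted sum is therefore at most $V_k-V_{k+1}$. □

*Proof of Theorem 2.7.* (i) Let $F\supset F_0$ be finite. For $i\notin F$, the bracket in Lemma 3.3 is at least $-4\alpha_{k+1}M_i$. Hence

$$2\sum_{k=1}^n\alpha_k\sum_{i\in F}\Big(\mathcal U^{(i)}(x)-\mathcal U^{(i)}\big(x_k^{(i)}\big)\Big)+\sum_{k<n}\sum_{i\in F}\delta_k^{(i)}\le c_FD^2K_n+4A_n\sum_{i\notin F}M_i.$$

Together with (2.1), this proves (b) of Lemma 3.2.

Each $\mathcal U^{(i)}$ is bounded above and $F$ is arbitrary, so we also obtain $\sum_{k<n}\delta_k^{(i)}=O(A_n)$ for every $i$. If $\omega_{ij}>0$, then

$$\delta_k^{(i)}\ge\tfrac12\min\{\omega_{ii},\omega_{ij}\}\big\|x_k^{(i)}-x_k^{(j)}\big\|^2.$$

Thus $\sum_{k\le n}\|x_k^{(i)}-x_k^{(j)}\|^2=O(A_n)$. Since $\alpha_k\to0$ and $A_n\to\infty$, condition (a) follows, and Lemma 3.2 applies.

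(ii) Take $B=C^{(o)}=[0,1]$ and $\mathcal U^{(o)}(x):=-x^2/2$. Let all other users be relays, and let everyone start at $1$. The solution is $0$. Write $\xi_k:=x_k^{(o)}\in[0,1]$ and $z_n:=z_n^{(o)}$. Since $\xi_k=y_{k-1}^{(o)}-\alpha_k\xi_k$ and the relays only average,

$$1-\xi_n=\sum_{k=1}^nu_{n-k}\,\alpha_k\xi_k.\tag{3.4}$$

Summing and using Lemma 3.1(iii), we get

$$\sum_{k=1}^n(1-\xi_k)\le G_nA_nz_n\le2n\,\frac{A_n}{K_n}\,z_n.\tag{3.5}$$

As (2.1) fails, there is $c$ such that $A_N\le cK_N$ for infinitely many $N$. Fix such an $N$, and let $N'$ be the first index with $A_{N'}\ge2A_N$. Then $A_{N'}\le3A_N$. Put $\zeta:=\max_{N\le n\le N'}z_n$. For $N\le n\le N'$, the right side of (3.5) is at most $6c\zeta n$.

On $\{1,\dots,N'\}$, the sequence $\min\{\alpha_k,\alpha_N\}$ is a nonnegative combination of the indicators of the sets $\{1,\dots,n\}$ with $N\le n\le N'$. Therefore

$$\sum_{k\le N'}\min\{\alpha_k,\alpha_N\}(1-\xi_k)\le6c\zeta A_{N'}.$$

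It follows that

$$\tfrac12A_{N'}\le\sum_{N<k\le N'}\alpha_k(1-\xi_k)+\sum_{N<k\le N'}\alpha_k\xi_k\le(6c+1)\zeta A_{N'}.$$

Since $N$ can be arbitrarily large, $\limsup_nz_n\ge1/(12c+2)$. □

*Proof of Corollary 2.8.* In the recurrent case, $K_n/n$ is nonincreasing, is at most $1$, and tends to zero. Moreover, $A_n\ge n\alpha_n=\sqrt{nK_n}$, which gives (A4) and (2.1).

In the transient case, take $B=[0,1]$, zero utilities, $C^{(o)}=\{0\}$, and $x_0^{(o)}=0$. Let all other users be relays starting at $1$. Then $S=\{0\}$ and

$$x_n^{(i)}=\mathbb P_i(X_m\ne o\text{ for }0\le m\le n)\ge\mathbb P_i(X_m\ne o\text{ for all }m).$$

The last probability is positive for some $i$. □

## 4. Lemmas and proof of Theorem 2.10

In Lemmas 4.1–4.4, we work under the hypotheses of part (i). Translate $H$ so that $P_S(a)=0$. Then $\|x\|\le D$ on $B$, and

$$\langle a,x\rangle\le0\qquad(x\in S).\tag{4.1}$$

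Fix a user $i_*$. Our aim is to show that $x_N^{(i_*)}\to0$. Choose a finite set $F$ containing $o$, $i_*$, the exceptional users in (A5), and the users with nonzero vectors in (A6). Then $S=\operatorname{Argmin}\sum_{i\in F}f^{(i)}$.

Let $\tau:=\inf\{m\ge1:X_m\in F\}$. For $i,j\in F$, define

$$p_m(i,j):=\mathbb P_i(\tau=m,\ X_m=j),\qquad\varepsilon_n(i):=\mathbb P_i(\tau>n),\qquad Q_{ij}:=\sum_{m\ge1}p_m(i,j).$$

Given a horizon $N$, put $\gamma_n(i):=\mathbb P_{i_*}(X_{N-n}=i)$ for $0\le n\le N$. The Markov property gives

$$\gamma_{n-l}(j)\ge\gamma_n(i)\,\mathbb P_i(X_l=j)\qquad(0\le l\le n).\tag{4.2}$$

Decomposing according to the preceding visit to $F$ gives

$$\gamma_l(j)=\sum_{n=l+1}^N\sum_{i\in F}\gamma_n(i)\,p_{n-l}(i,j)\qquad(0\le l<N,\ j\in F).\tag{4.3}$$

The first lemma eliminates the relays outside $F$.

**Lemma 4.1.** (i) *For $i\in F$ and $n\ge1$,*

$$y_{n-1}^{(i)}=\sum_{m=1}^n\sum_{j\in F}p_m(i,j)\,x_{n-m}^{(j)}+\varepsilon_n(i)\,a.$$

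(ii) *The matrix $Q$ is irreducible and doubly stochastic.*

(iii) *There is $c_0$, independent of $n$ and $N$, such that $\varepsilon_n(i)\le c_0e_n$ and $\sum_{n=0}^N\gamma_n(i)e_n\le c_0$ for all $i\in F$.*

*Proof.* (i) We have $y_{n-1}^{(i)}=\sum_j\omega_{ij}x_{n-1}^{(j)}$. For $j\notin F$, we have $x_k^{(j)}=y_{k-1}^{(j)}$ if $k\ge1$, and $x_0^{(j)}=a$. Substitute repeatedly until each path reaches $F$ or time zero.

(ii) Irreducibility is inherited from $\Omega$, and the rows sum to one by recurrence. By path reversal, $\sum_iQ_{ij}$ is the probability that the reversed chain started at $j$ returns to $F$. This is also one.

(iii) Clearly $\varepsilon_n(o)\le e_n$. If $i\ne o$, the chain can go from $o$ to $i$ along a fixed shortest path and then avoid $F$ for $n$ steps. This event implies $T>n$, which proves the first bound.

Decomposing according to the last visit to $o$ gives $\sum_{n=0}^N\gamma_n(o)e_n\le1$. Choose $l$ with $\mathbb P_i(X_l=o)>0$. By (4.2) and $e_n\le e_{n-l}$,

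$$\sum_{n=0}^N\gamma_n(i)e_n\le l+\frac1{\mathbb P_i(X_l=o)}.\qquad\square$$

A solution is in general not a fixed point of the algorithm. The next lemma provides a first-order correction, which lets us include the borderline case $\alpha_n^2\asymp e_n$.

**Lemma 4.2.** *There are $g_i\in\partial f^{(i)}(0)$ $(i\in F)$ with $\sum_ig_i=0$ and the following property. Put*

$$\Delta_i(x):=f^{(i)}(x)-f^{(i)}(0)-\langle g_i,x\rangle\ge0.$$

*For every $\eta>0$, there are $w,w'\in H^F$ such that, for all $i\in F$ and all sufficiently small $\alpha>0$,*

$$g_i+w_i=\sum_{j\in F}Q_{ij}w_j,\qquad\|w_i-w_i'\|^2+\frac{\Delta_i(\alpha w_i')}{\alpha}\le\eta.\tag{4.4}$$

*Proof.* Let $Z:=\{v\in H^F:\sum_iv_i=0\}$ and $\mathcal M:=Z\cap\prod_{i\in F}\partial f^{(i)}(0)$. The set $\mathcal M$ is closed and convex, and it is nonempty by (A6). By Lemma 4.1(ii), $\mathrm{Id}-Q$ maps $Z$ into itself, and for some $c>0$,

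$$\langle(\mathrm{Id}-Q)v,v\rangle=\tfrac12\sum_{i,j}Q_{ij}\|v_i-v_j\|^2\ge c\|v\|^2\qquad(v\in Z).$$

So it has a bounded coercive inverse $R$ on $Z$. Proposition 8.1 gives $g\in\mathcal M$ such that $v:=-Rg$ satisfies

$$g+v=Qv,\qquad\langle v,g'-g\rangle\le0\quad(g'\in\mathcal M).\tag{4.5}$$

For $w\in H^F$, define

$$\pi(w):=\lim_{\alpha\downarrow0}\frac1\alpha\sum_i\Delta_i(\alpha w_i),\qquad\Phi(w):=\inf_{b\in H,\ w'\in H^F}\Big[\sum_i\|w_i+b-w_i'\|^2+\pi(w')\Big].$$

The limit is monotone by convexity. The function $\pi$ is sublinear with values in $[0,\infty]$, and $\pi(w)\le\sum_i\Delta_i(w_i)$. The function $\Phi$ is convex and satisfies $0\le\Phi\le\min\{\|\cdot\|^2,\pi\}$. It is therefore continuous and has a subgradient $\lambda$ at $v$.

Adding a common vector to all components does not change $\Phi$, so $\lambda\in Z$. For all $w$ and $t>0$,

$$t\pi(w)\ge\Phi(tw)\ge\Phi(v)+\langle\lambda,tw-v\rangle.$$

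Dividing by $t$ and letting $t\to\infty$ gives $\langle\lambda,w\rangle\le\sum_i\Delta_i(w_i)$. Hence $g+\lambda\in\mathcal M$. Since $\Phi(0)=0$, the subgradient inequality and (4.5) yield $\Phi(v)\le\langle\lambda,v\rangle\le0$.

We can thus choose $b$ and $w'$ for which the bracket defining $\Phi(v)$ is less than $\eta$. Then (4.4) holds with $w_i:=v_i+b$. □

Fix $\eta>0$ and the corresponding $w,w'$, and set $\alpha_0:=1$. Let $c_1$ be a common Lipschitz constant on $[0,1]$ of the functions $\alpha\mapsto\|x-\alpha w_j\|^2$, where $x\in B$ and $j\in F$. For $i\in F$, put

$$q_n^{(i)}:=\big\|x_n^{(i)}-\alpha_nw_i\big\|^2+c_1\alpha_n.$$

Below, $\sum_{m,j}$ means $\sum_{m=1}^n\sum_{j\in F}$. For $n\ge1$, define

$$b_n^{(i)}:=\sum_{m,j}p_m(i,j)\big(x_{n-m}^{(j)}-\alpha_nw_j\big),$$

$$\Gamma_n^{(i)}:=2\Delta_i\big(x_n^{(i)}\big)+\tfrac12\big\|y_{n-1}^{(i)}-\alpha_ng_i-x_n^{(i)}\big\|^2+\sum_{m,j}p_m(i,j)\big\|x_{n-m}^{(j)}-\alpha_nw_j-b_n^{(i)}\big\|^2,$$

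and let $\Gamma_0^{(i)}:=0$. Each $\Gamma_n^{(i)}$ is finite and nonnegative. Lemma 4.1(i) and (4.4) give

$$y_{n-1}^{(i)}-\alpha_n(g_i+w_i)=b_n^{(i)}+\varepsilon_n(i)\big(a+O(\alpha_n)\big),\tag{4.6}$$

where the $O$-term has norm at most $\alpha_n\max_j\|w_j\|$. In particular, $b_n^{(i)}-y_{n-1}^{(i)}\to0$.

**Lemma 4.3.** *For all $i\in F$ and all sufficiently large $n$,*

$$q_n^{(i)}\le\sum_{m,j}p_m(i,j)\,q_{n-m}^{(j)}+\varepsilon_n(i)\Big(2\big\langle a,y_{n-1}^{(i)}\big\rangle+\eta\Big)+2\eta\alpha_n^2-\alpha_n\Gamma_n^{(i)}.$$

*Proof.* Write $\alpha:=\alpha_n$, $x:=x_n^{(i)}$, and $y':=y_{n-1}^{(i)}-\alpha g_i$. Inequality (8.1) at the point $\alpha w_i'$ reads

$$\langle y'-x,\alpha w_i'-x\rangle\le\alpha\big(\Delta_i(\alpha w_i')-\Delta_i(x)\big).$$

Also, $2\alpha\langle y'-x,w_i-w_i'\rangle\le\frac12\|y'-x\|^2+2\alpha^2\|w_i-w_i'\|^2$. For large $n$, these inequalities and (4.4) give

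$$\begin{aligned}\|x-\alpha w_i\|^2&=\|y'-\alpha w_i\|^2-\|y'-x\|^2+2\langle y'-x,\alpha w_i-x\rangle\\&\le\|y'-\alpha w_i\|^2-\tfrac12\|y'-x\|^2-2\alpha\Delta_i(x)+2\eta\alpha^2.\end{aligned}$$

Applying $\|b+b'\|^2\le\|b\|^2+2\langle b',b+b'\rangle$ to (4.6), we get

$$\|y'-\alpha w_i\|^2\le\big\|b_n^{(i)}\big\|^2+\varepsilon_n(i)\Big(2\big\langle a,y_{n-1}^{(i)}\big\rangle+O(\alpha)\Big).$$

By (8.2), with the missing mass $\varepsilon_n(i)$ placed at the origin,

$$\big\|b_n^{(i)}\big\|^2\le\sum_{m,j}p_m(i,j)\Big(\big\|x_{n-m}^{(j)}-\alpha w_j\big\|^2-\big\|x_{n-m}^{(j)}-\alpha w_j-b_n^{(i)}\big\|^2\Big).$$

Finally, $\alpha_{n-m}\ge\alpha$ implies $\|x_{n-m}^{(j)}-\alpha w_j\|^2\le q_{n-m}^{(j)}-c_1\alpha$.

Combine these estimates and add $c_1\alpha$ to both sides. The terms $c_1\alpha$ and $-c_1\alpha\sum_{m,j}p_m(i,j)$ leave $c_1\alpha\,\varepsilon_n(i)$. The resulting $O(\alpha)$-term is eventually at most $\eta$. Since $\alpha\le1$, the three subtracted terms that appear in $\Gamma_n^{(i)}$ total at least $\alpha\Gamma_n^{(i)}$. □

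For each $i\in F$, the irreducibility of $Q$ lets us fix a *tour*. This is a list $i_0=i,i_1,\dots,i_s$ of members of $F$ that includes all of them, together with times $0=l_0<\dots<l_s$ such that $p_{l_{t+1}-l_t}(i_t,i_{t+1})>0$ for $t<s$. In particular, $\mathbb P_i(X_{l_t}=i_t)>0$ for every $t$.

**Lemma 4.4.** *There is $\eta'>0$ such that, for all $i\in F$ and all sufficiently large $n$,*

$$\big\langle a,y_{n-1}^{(i)}\big\rangle\le\eta+\frac{D^2}{\eta'}\sum_{t=0}^s\Gamma_{n-l_t}^{(i_t)},$$

*where the sum runs over the tour of $i$.*

*Proof.* The left side is at most $D^2$. If the assertion were false, there would be $i$ and a sequence of indices $n\to\infty$ along which the left side exceeds $\eta$ and the sum tends to zero.

Along this sequence, the second term of $\Gamma$ gives $x_{n-l_t}^{(i_t)}-y_{n-l_t-1}^{(i_t)}\to0$ for $t\le s$. The third term and (4.6) give $x_{n-l_{t+1}}^{(i_{t+1})}-y_{n-l_t-1}^{(i_t)}\to0$ for $t<s$. Hence $x_{n-l_t}^{(i_t)}-y_{n-1}^{(i)}\to0$ for every $t$.

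Pass to a subsequence along which $y_{n-1}^{(i)}$ converges weakly to some $\bar x$. The first term of $\Gamma$ and weak lower semicontinuity give $\Delta_j(\bar x)=0$ for every $j\in F$. Since $\sum_jg_j=0$, it follows that $\sum_{j\in F}f^{(j)}(\bar x)=\sum_{j\in F}f^{(j)}(0)$. Thus $\bar x\in S$. But $\langle a,\bar x\rangle\ge\eta$, which contradicts (4.1). □

*Proof of Theorem 2.10.* (i) By Lemmas 4.1(iii), 4.3, and 4.4, there is $n_1$, larger than all the times in the tours, such that for $n\ge n_1$ and $i\in F$,

$$q_n^{(i)}\le\sum_{m,j}p_m(i,j)q_{n-m}^{(j)}+\eta\big(3c_0e_n+2\alpha_n^2\big)+\frac{2c_0D^2}{\eta'}\,e_n\sum_t\Gamma_{n-l_t}^{(i_t)}-\alpha_n\Gamma_n^{(i)}.\tag{4.7}$$

By (4.2) and the monotonicity of $(e_n)$,

$$\gamma_n(i)\,e_n\le\frac{\gamma_{n-l_t}(i_t)\,e_{n-l_t}}{\mathbb P_i(X_{l_t}=i_t)}.$$

There are finitely many tours. Hence, for some $c_2$ independent of $N$,

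$$\frac{2c_0D^2}{\eta'}\sum_{n=n_1}^N\sum_{i\in F}\gamma_n(i)e_n\sum_t\Gamma_{n-l_t}^{(i_t)}\le c_2\sum_{n=1}^N\sum_{i\in F}\gamma_n(i)e_n\Gamma_n^{(i)}.\tag{4.8}$$

By (2.2), we can choose $n_2\ge n_1$ such that $c_2e_n\le\alpha_n$ for $n\ge n_2$.

Multiply (4.7) by $\gamma_n(i)$, and sum over $i\in F$ and $n_2\le n\le N$. By (4.3), the terms containing $q$ on the right total at most $\sum_{l<N}\sum_{j\in F}\gamma_l(j)q_l^{(j)}$. On the left, the terms with $n=N$ total $q_N^{(i_*)}$. The last term of (4.7) absorbs the terms with $n\ge n_2$ on the right of (4.8). We obtain

$$q_N^{(i_*)}\le\sum_{n<n_2}\sum_{i\in F}\gamma_n(i)\big(q_n^{(i)}+c_2\Gamma_n^{(i)}\big)+\eta\sum_{n=n_2}^N\sum_{i\in F}\gamma_n(i)\big(3c_0e_n+2\alpha_n^2\big).$$

Since $I$ is infinite, Lemma 3.1(ii) gives $\mathbb E_oT=\infty$. By Proposition 8.2(i), $\gamma_n(i)\to0$ as $N\to\infty$ for fixed $n$ and $i$. So the first sum tends to zero. By $\alpha_n^2=O(e_n)$ and Lemma 4.1(iii), the second term is at most $c_3\eta$, where $c_3$ depends on neither $N$ nor $\eta$.

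Since $\alpha_N\to0$, we conclude that $\limsup_N\|x_N^{(i_*)}\|^2\le c_3\eta$. As $\eta$ and $i_*$ were arbitrary, (2.3) follows.

(ii) The example in the proof of Theorem 2.7(ii) satisfies (A5) and (A6). Convergence of its iterates implies convergence of their means, so (2.1) holds.

Next, fix $\nu>0$ and a user $o'\ne o$. In $H=\mathbb R^2$, take

$$B=C^{(o)}=[-1,1]\times[0,1],\qquad\mathcal U^{(o)}(s,t):=t-\frac{t^{1+\nu}}{(2-s)^\nu},$$

together with $C^{(o')}:=[-1,1]\times\{0\}$ and $\mathcal U^{(o')}:=0$. Let all other users be relays, and let everyone start at $a=0$. The fraction is a perspective of the convex function $t^{1+\nu}$, so $\mathcal U^{(o)}$ is concave. We have $S=C^{(o')}$, and (A6) holds with $g_o=(0,-1)=-g_{o'}$. By hypothesis, $(s_k,t_k):=x_k^{(o)}\to0$.

Write $y_{k-1}^{(o)}=(\hat s_k,\hat t_k)$, so that $\hat t_k\ge0$. For large $k$, we have $|s_k|<1$ and $t_k<1$, and the optimality conditions of Step 2 give

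$$t_k\ge\hat t_k+\alpha_k\Big(1-\frac{(1+\nu)t_k^\nu}{(2-s_k)^\nu}\Big)\ge\frac{\alpha_k}2,$$

$$r_k:=\hat s_k-s_k=\frac{\nu\alpha_kt_k^{1+\nu}}{(2-s_k)^{1+\nu}}\ge\frac{\nu\,\alpha_k^{2+\nu}}{6^{1+\nu}}.$$

No other user changes the first coordinate in Step 2, so $s_n=-\sum_{k=1}^nu_{n-k}r_k$. By Lemma 3.1(iii), $s_k\to0$, and $K_n\to\infty$,

$$\sum_{k=1}^nr_k=-\sum_{k=1}^ne_{n-k}s_k=o(K_n).$$

Hence $\sum_{k\le n}\alpha_k^{2+\nu}=o(K_n)$. □

## 5. Proof of Theorem 2.12

Fix $x\in C$ and a finite $F\supset F_0$. Let $\ell(i)$ be the distance from $F$ to $i$ for the link lengths $\ell_{ij}$. The product of the weights along a path is $e^{-\text{length}}$, and $\sum_{j\ne i}\omega_{ij}\le1/2$. Summing over all paths that start in $F$ therefore gives

$$\sum_ie^{-\ell(i)}\le|F|\sum_{m\ge0}2^{-m}=2|F|.$$

So at most $2|F|e^{r}$ users have $\ell(i)<r$. Consequently,

$$\Psi(\theta):=\sum_i\Big(D^2-\frac\theta4\ell(i)\Big)_+\le2|F|D^2e^{4D^2/\theta},$$

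and (2.4) implies $\Psi(\theta_n)=o(A_n)$.

Consider round $k\ge1$. The averaging step has the form $y_{k-1}^{(i)}=\sum_jc_{ij}x_{k-1}^{(j)}$, where we set $c_{ii}:=1$ for absent users. The matrix $[c_{ij}]$ is symmetric and stochastic, with $c_{ii}\ge1/2$. Put

$$\sigma_k^{(i)}:=\frac14\sum_jc_{ij}\big\|x_{k-1}^{(j)}-x_{k-1}^{(i)}\big\|^2.$$

Let $\beta_k^{(i)}:=2\alpha_k(\mathcal U^{(i)}(x)-\mathcal U^{(i)}(x_k^{(i)}))$ if $i\in I_k$, and $\beta_k^{(i)}:=0$ otherwise. Use (3.2), and in the second form of (8.2) keep only the pairs that contain $i$. This gives

$$\big\|x_k^{(i)}-x\big\|^2\le\sum_jc_{ij}\big\|x_{k-1}^{(j)}-x\big\|^2-2\sigma_k^{(i)}-\beta_k^{(i)}.$$

If $j\ne i$ and $c_{ij}>0$, the threshold rule gives

$$\theta_k\big(\ell(j)-\ell(i)\big)\le\theta_k\ell_{ij}\le\big\|x_{k-1}^{(j)}-x_{k-1}^{(i)}\big\|^2.$$

Hence

$$\big\|x_k^{(i)}-x\big\|^2-\frac{\theta_k}4\ell(i)\le\sum_jc_{ij}\Big(\big\|x_{k-1}^{(j)}-x\big\|^2-\frac{\theta_k}4\ell(j)\Big)_+-\sigma_k^{(i)}-\beta_k^{(i)}.\tag{5.1}$$

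Define $V_k(\theta):=\sum_i(\|x_k^{(i)}-x\|^2-\theta\ell(i)/4)_+$, so that $0\le V_k(\theta)\le\Psi(\theta)$. For $i\in F$, the left side of (5.1) is nonnegative. For $i\notin F$, its positive part is at most the sum on the right plus $4\alpha_kM_i$. Summing over $i$ and using the unit column sums, we get

$$V_k(\theta_k)\le V_{k-1}(\theta_k)-\sum_{i\in F}\big(\sigma_k^{(i)}+\beta_k^{(i)}\big)+4\alpha_k\sum_{i\notin F}M_i.\tag{5.2}$$

If $q\le D^2$, the function $r\mapsto(D^2-r)_+-(q-r)_+$ is nonincreasing. Since $\theta_k\le\theta_{k-1}$, it follows that, for $k\ge2$,

$$V_{k-1}(\theta_k)-V_{k-1}(\theta_{k-1})\le\Psi(\theta_k)-\Psi(\theta_{k-1}).$$

Adding (5.2) for $k=1,\dots,n$ and using $V_0(\theta_1)\le\Psi(\theta_1)$ now yields

$$\sum_{k=1}^n\sum_{i\in F}\big(\sigma_k^{(i)}+\beta_k^{(i)}\big)\le\Psi(\theta_n)+4A_n\sum_{i\notin F}M_i.\tag{5.3}$$

All members of $F$ are present in all but finitely many rounds, so (5.3) implies (b) of Lemma 3.2. The utilities are bounded above, so (5.3) also gives $\sum_{k\le n}\sigma_k^{(i)}=O(A_n)$ for every $i$. For neighbors $i\ne j$ and large $k$,

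$$\big\|x_k^{(i)}-x_k^{(j)}\big\|^2\le\theta_{k+1}\ell_{ij}+4\sigma_{k+1}^{(i)}/\omega_{ij}.$$

Since $\theta_k\to0$ and $\alpha_k\to0$, condition (a) follows. Finally, $x_k^{(i)}\in C^{(i)}$ whenever $i\in I_k$. Lemma 3.2 completes the proof. □

## 6. Application to network resource allocation problems

### 6.1. Lattice networks

Let $I=\mathbb Z^d$, and let each user give the weight $1/(2d+1)$ to itself and to each nearest neighbor.

**Corollary 6.1.** *For Algorithm 2.5 under* (A1) *and* (A2), *the conditions in the following table are necessary and sufficient.*

| Network and step sizes | Every problem is solved | (2.3) holds whenever (A5) and (A6) do |
|---|---|---|
| $\mathbb Z$, $\alpha_n=n^{-\rho}$, $0<\rho\le1$ | $\rho<1/2$ | $1/4\le\rho<1/2$ |
| $\mathbb Z^2$, $\alpha_n=(\log(n+2))^{-\rho}$, $\rho>0$ | $\rho<1$ | $1/2\le\rho<1$ |
| $\mathbb Z^d$, $d\ge3$, any step sizes | never | never |

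*Proof.* By Proposition 8.2(ii), $e_n\asymp n^{-1/2}$ on $\mathbb Z$ and $e_n\asymp1/\log n$ on $\mathbb Z^2$. Thus $K_n\asymp\sqrt n$ and $K_n\asymp n/\log n$, respectively. Theorem 2.7 gives the middle column, and Theorem 2.10(i) gives sufficiency in the last column.

Above the ranges in the last column, (2.1) fails. Below them, $\sum_{k\le n}\alpha_k^{2+\nu}$ is not $o(K_n)$ for small $\nu$. Theorem 2.10(ii) thus gives necessity. The last row follows from the example in the proof of Corollary 2.8, which satisfies (A5) and (A6). □

In particular, the step size $1/\sqrt{n+1}$ used in the experiments of [10] just fails on the infinite line. On the infinite planar grid, all the power step sizes suggested there fail.

### 6.2. Bounds independent of the number of users

The same method applies to finite networks in which no user need be a relay. Let $d\in\{1,2\}$ and $I=(\mathbb Z/m\mathbb Z)^d$, where $m\ge3$, with the weights of Subsection 6.1. Put $K:=|I|$, and let $I(i)$ consist of $i$ and its neighbors. Take $H=\mathbb R^I$ and $B=[0,1]^I$, and let the coordinate $x[r]$ be the share of user $r$.

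**Proposition 6.2.** *Assume* (A1), (A2), *and $0\le\mathcal U^{(i)}\le1$. Suppose that, for $x\in B$, both $\mathcal U^{(i)}(x)$ and membership in $C^{(i)}$ depend only on $(x[r])_{r\in I(i)}$. Run Algorithm 2.5 for $n$ rounds with the constant step size $\alpha:=\sqrt{K_n/n}$, where $K_n$ is computed on $\mathbb Z^d$. Then, for $x^*\in S$ and an absolute constant $c$,*

$$\frac1K\sum_i\Big(\mathcal U^{(i)}(x^*)-\mathcal U^{(i)}\big(z_n^{(i)}\big)\Big)\le c\alpha,\qquad\frac1K\sum_i\sum_{r\in I(i)}\big|z_n^{(i)}[r]-z_n^{(r)}[r]\big|^2\le c\alpha.$$

*These bounds are $O(n^{-1/4})$ for $d=1$ and $O((\log n)^{-1/2})$ for $d=2$, uniformly in $K$.*

*Proof.* A return on the lattice is also a return on the torus. The union bound and Lemma 3.1(i) therefore give $K_n(I(r))\le(2d+1)K_n$, where the left side is computed on the torus. Repeat the proof of Lemma 3.3 with

$$V_k:=\sum_r\sum_{i,j}h_{n-k}^{I(r)}(i)\,\omega_{ij}\big|x_k^{(j)}[r]-x^*[r]\big|^2.$$

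In Step 2, user $i$ changes only the coordinates $r\in I(i)$. All of these have weight $h_{n-k}^{I(r)}(i)=1$, so (3.2) applies as before. Identity (3.3) holds in each coordinate, and for $r\in I(i)$ its variance term is at least $|x_k^{(i)}[r]-x_k^{(r)}[r]|^2/(4d+2)$. Hence

$$2\alpha\sum_{k=1}^n\sum_i\Big(\mathcal U^{(i)}(x^*)-\mathcal U^{(i)}\big(x_k^{(i)}\big)\Big)+\sum_{k<n}\sum_i\sum_{r\in I(i)}\frac{|x_k^{(i)}[r]-x_k^{(r)}[r]|^2}{4d+2}\le(2d+1)KK_n.$$

Jensen's inequality gives the first bound. For the second, the first term above is at least $-2\alpha nK$, and the squared differences at $k=n$ total at most $(2d+1)K$. Jensen's inequality and $1/n\le K_n/n=\alpha^2\le\alpha$ finish the proof. □

More communication can destroy this independence of $K$. Take $\mathcal U^{(i)}(x)=1-x[i]^2/2$ and $C^{(i)}=B$, start everyone at $(1,\dots,1)$, and use the complete network $\omega_{ij}=1/K$. For a constant step size $\alpha\le1/4$ and $n\le K$, equation (3.4) gives

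$$1-x_n^{(i)}[i]\le\alpha\Big(1+\frac{n-1}K\Big)\le\frac12.$$

The loss per user therefore stays at least $1/8$ for $K$ rounds.

## 7. Conclusion and future work

Under (A1)–(A4), the return time of the random walk determines exactly when the multicast algorithm solves all problems. On infinite recurrent networks, under (A5), (A6), and (2.2), the relays also produce strong convergence to the nearest solution. With symmetric weights and self-weights at least $1/2$, a threshold rule removes the need for recurrence. All limits hold for each fixed user, and no uniformity over users is claimed.

The following questions remain open.

- The conditions in Theorem 2.10(i) and (ii) match for the families in Corollary 6.1. We do not have a necessary and sufficient condition for (2.3) for all networks and step sizes.
- Theorem 2.10 allows only finitely many users who are not relays. Which infinite families of utilities and constraints preserve its conclusion?
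- Theorem 2.12 covers arrivals and temporary absences. It does not cover permanent departures or one-way links.

## 8. Appendix–mathematical preliminaries

### 8.1. Convex functions and variational inequalities

The following facts can be found in [2]. A proper, lower semicontinuous, convex function $f$ on $H$ is weakly lower semicontinuous and has a continuous affine minorant. In particular, each $\mathcal U^{(i)}$ is weakly upper semicontinuous and bounded above on $B$. If $x$ minimizes $f+\|\cdot-y\|^2/(2\alpha)$, then

$$\langle y-x,p-x\rangle\le\alpha\big(f(p)-f(x)\big)\qquad(p\in H).\tag{8.1}$$

For a finite convex combination $y=\sum_jc_jv_j$ and any $x\in H$,

$$\sum_jc_j\|v_j-x\|^2-\|y-x\|^2=\sum_jc_j\|v_j-y\|^2=\frac12\sum_{j,l}c_jc_l\|v_j-v_l\|^2.\tag{8.2}$$

**Proposition 8.1** (Stampacchia; [11, Chapter II])**.** *Let $R$ be a bounded linear operator on a real Hilbert space with $\langle Rg,g\rangle\ge c\|g\|^2$ for some $c>0$ and all $g$. Every nonempty closed convex set $\mathcal M$ contains a point $g$ such that $\langle Rg,g'-g\rangle\ge0$ for all $g'\in\mathcal M$.*

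### 8.2. Random walks

**Proposition 8.2.** (i) [15, Chapter 1] *A finite irreducible Markov chain is recurrent. An irreducible recurrent chain visits every state almost surely. If, in addition, $\mathbb E_oT=\infty$, then $\mathbb P_i(X_n=j)\to0$ for all $i,j$.*

(ii) [12, Chapter 4] *For an irreducible, symmetric, finite-range random walk on $\mathbb Z^d$, we have $e_n\asymp n^{-1/2}$ if $d=1$ and $e_n\asymp1/\log n$ if $d=2$, as $n\to\infty$. The walk is transient if $d\ge3$.*

## References

[1] G. Amir, I. Arieli, G. Ashkenazi-Golan and R. Peretz, *Granular DeGroot dynamics – a model for robust naive learning in social networks*, J. Econom. Theory (2025).

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

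[4] R. Berthier, F. Bach and P. Gaillard, *Accelerated gossip in networks of given dimension using Jacobi polynomial iterations*, SIAM J. Math. Data Sci. **2** (2020), 24–47.

[5] J. C. Duchi, A. Agarwal and M. J. Wainwright, *Dual averaging for distributed optimization: convergence analysis and network scaling*, IEEE Trans. Automat. Control **57** (2012), 592–606.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[7] J. M. Hendrickx and M. G. Rabbat, *Stability of decentralized gradient descent in open multi-agent systems*, Proc. IEEE Conference on Decision and Control, 2020.

[8] Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos, *Optimization in open networks via dual averaging*, Proc. IEEE Conference on Decision and Control, 2021.

[9] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

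[10] H. Iiduka, *Multicast decentralized optimization algorithm for network resource allocation problems*, J. Nonlinear Convex Anal. **14** (2013), 817–839.

[11] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[12] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, Cambridge, 2010.

[13] K. Margellos, A. Falsone, S. Garatti and M. Prandini, *Distributed constrained optimization and consensus in uncertain networks via proximal minimization*, IEEE Trans. Automat. Control **63** (2018), 1372–1387.

[14] A. Nedić, A. Ozdaglar and P. A. Parrilo, *Constrained consensus and optimization in multi-agent networks*, IEEE Trans. Automat. Control **55** (2010), 922–938.

[15] J. R. Norris, *Markov Chains*, Cambridge University Press, Cambridge, 1997.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, Proc. 34th International Conference on Machine Learning, 2017.

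[17] F. Spitzer, *Electrostatic capacity, heat flow, and Brownian motion*, Z. Wahrscheinlichkeitstheorie Verw. Gebiete **3** (1964), 110–121.

[18] P. Wang and W. Ren, *Distributed subgradient-based multi-agent optimization with more general step sizes*, arXiv:1602.00048, 2016.

[19] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. **58** (1992), 486–491.
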